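# Beyond Rank One: Near-Minimax Regret for Assortative Matching with Two Unknown Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The assortative matching problem is to pair $K$ agents with $K$ of $L$ items when better partners produce better outcomes. If qualities are complementary, it is optimal to pair the best with the best, the second with the second, and so on. We consider the online problem in which both rankings and the reward function are unknown, and only the rewards of matched pairs are observed. Treating each pair as a separate arm gives regret $O(K\sqrt{LT})$ over $T$ rounds, while the known lower bound is $\Omega(\sqrt{KLT})$. We close this gap up to logarithmic factors. We design a polynomial-time algorithm, Price-Guided Matching (**PGM**), which uses the dual prices of an optimistic matching program to decide which pairs to explore, and prove that its regret is $\tilde O(\sqrt{KLT})$. The bound requires no parametric form, no separation between qualities, and no independence among rewards.

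## 1 Introduction

Online platforms repeatedly pair members of two populations. A labor platform assigns workers to jobs, a tutoring service assigns teachers to students, and a web page assigns products to display slots. Often each side has an order of quality, and a good partner is worth more to a good member of the other side. The optimal matching is then *assortative*: it pairs members of equal rank [Becker, 1973].

In this work, we study how to learn this matching when neither order is known. The platform matches $K$ agents to $K$ of $L$ items in each round and observes a noisy reward for each matched pair. General combinatorial bandit algorithms estimate all $KL$ means and have regret $O(K\sqrt{LT})$. Lower bounds only give $\Omega(\sqrt{KLT})$. For $N$ members on each side, the question is whether the regret grows as $N^{3/2}\sqrt T$ or as $N\sqrt T$. To our knowledge, this was open even for rank-one rewards.

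There are two difficulties. First, without a parametric form, the reward of one pair does not determine that of another. Two items may differ only when paired with a few particular agents, and these agents must be found too. Second, the optimal matching uses every one of the best items. Trying an item with a new agent takes it away from another agent, so comparisons cannot be made in isolation.

We address both difficulties through prices. An optimistic matching program gives a dual price to every item and agent. If the prices add up to less than the value of the assortative matching, then some pairs are worth more than they cost. We show that exploring the equivalent of $\tilde O(L)$ pairs, chosen from the prices, always finds enough of them. The pairs that are found carry fixed multipliers of total size $\tilde O(K)$, however the prices move. These two quantities determine the regret.

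Our contributions are the following. (i) We formulate a condition that covers all monotone reward matrices, as well as ranking models in which the order of the slots is unknown (Section 3). (ii) We propose the PGM algorithm (Section 4). (iii) We prove that its regret is $\tilde O(\sqrt{KLT})$, and that this rate is optimal up to logarithmic factors (Section 5).

## 2 Related work

Matching is a standard example of a combinatorial semi-bandit. With $KL$ arms and $K$ plays, the general bounds of Audibert et al. [2014] and Kveton et al. [2015] give regret $\tilde O(K\sqrt{LT})$. Better dependence on the size of the market is known for rank-one rewards, in bounds that depend on the gaps between parameters. Katariya et al. [2017] select one pair per round, Sentenac et al. [2021] select matchings in a non-bipartite graph, and Gauthier et al. [2021] assign items to slots of unknown quality. Johari et al. [2018] study team formation with two types and noiseless feedback. Our bound is gap-free and nonparametric.

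Our algorithm uses several known techniques. Solving an optimistic linear program over selection probabilities, and then applying dependent rounding [Gandhi et al., 2006], appears in Sankararaman and Slivkins [2018] and Chen et al. [2018]. Our update combines importance weighting [Auer et al., 2002] with sleeping experts [Blum and Mansour, 2007]. Averaging over prices in place of an exact equilibrium is an instance of an expected variational inequality [Zhang et al., 2025]. Sampling edges according to dual variables is used for offline matching by Ahn and Guha [2018], and one step of our proof adapts the midpoint argument of monotonicity testing [Ergün et al., 2000]. The main new ingredient is Lemma 5, which gives one sparse certificate for all prices at once.

The closest worst-case results concern online learning to rank, where the order of the slots is known. Lattimore et al. [2018] prove an upper bound of $\tilde O(\sqrt{K^3LT})$ and a lower bound of $\Omega(\sqrt{KLT})$. Li et al. [2019] obtain $\tilde O(K\sqrt{LT})$ for a factored click model. For that model without item features, our theorem improves the bound by a factor $\sqrt K$, up to logarithms, and does not need the order of the slots.

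## 3 Model

There are $L$ items and $K\le L$ agents, which we also call vertices. We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$. In each round $t\in[T]$, the learner chooses a matching $A_t\subseteq[L]\times[K]$ that covers all agents. It then observes a reward $X_t(k)\in[0,1]$ for each agent $k$. Let $\mathcal F_{t-1}$ be the history before round $t$, including the learner's past internal randomness.

Each side has a fixed ranking that is unknown to the learner. For the analysis, we name the items and agents by their ranks, so that $1$ is the best.

**Assumption 1.** There are fixed unknown numbers $1\ge\theta_1\ge\dots\ge\theta_K\ge0$ such that
$$\mathbb E[X_t(k)\mid \mathcal F_{t-1},A_t]\ge\theta_{\max(i,k)}\quad\text{whenever }(i,k)\in A_t\text{ and }i\le K .$$

In words, a pair formed from the top $m$ of each side is worth at least $\theta_m$. For $e=(i,k)\in[K]^2$ we write $\theta_e=\theta_{\max(i,k)}$. Rewards may be correlated, and may depend on the history and on the rest of the matching. The *regret* is
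$$\mathrm{Reg}(T)=T\sum_{m=1}^K\theta_m-\mathbb E\sum_{t=1}^T\sum_{k=1}^K X_t(k). \tag{1}$$

In the main example, each pair has a mean $\mu(i,k)$ that is nonincreasing in both ranks. Assumption 1 then holds with $\theta_m=\mu(m,m)$. Suppose that $\mu$ is also *supermodular*, that is,
$$\mu(i,k)+\mu(i',k')\ge\mu(i,k')+\mu(i',k)\quad\text{for } i<i',\ k<k'.$$
Then the assortative matching is optimal, and (1) is the usual regret against the best matching. This includes rank-one rewards $\alpha_i\beta_k$ and weakest-link rewards $\min(\alpha_i,\beta_k)$.

A second example is the click model of Li et al. [2019], which contains the position-based and cascade models. The agents are slots, and item $i$ in slot $k$ is clicked with probability $\alpha_i\chi(A_t,k)$. In that model $\chi(A_t,k)\ge\chi_k^*$, where $\chi^*_1\ge\dots\ge\chi^*_K$ are the examination probabilities of the sorted list. Assumption 1 holds with $\theta_m=\alpha_m\chi_m^*$.

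## 4 Algorithm

In this section, we describe PGM, which is given in Algorithm 1. For a sufficiently large absolute constant $C_0$, let
$$\Lambda=\lceil\log_2(8LT)\rceil,\qquad \varepsilon=2^{-\Lambda},\qquad M=C_0\Lambda^7,\qquad \eta=\min\Big\{1,\Lambda^5\sqrt{K/(LT)}\Big\}.$$
Before the first round, PGM draws an independent uniform $U_e\in[0,1]$ for every pair $e$. These numbers are never redrawn.

A *price vector* $p=(y,q)\ge0$ gives a price $y_i$ to each item and $q_k$ to each agent. The price of $e=(i,k)$ is $p_e=y_i+q_k$. For $m\in[K]$, let $y_{(m)}$ be the $m$-th largest item price. Set $y_{(m)}=+\infty$ for $m<1$ and $y_{(m)}=-\infty$ for $m>K$. Define $q_{(m)}$ in the same way.

We now define how strongly each pair is explored at prices $p$. Fix a *resolution* $\Delta\in\{1,\frac12,\dots,\varepsilon\}$ and let $\sigma=\Delta/(4\Lambda)$. Item $i$ is *visible* from an integer interval $[l,u]$ that meets $[K]$ if
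$$y_{(l)}-y_{(u)}\ge\sigma\qquad\text{and}\qquad y_{(u)}-50\Delta\le y_i<y_{(l)}. \tag{2}$$
Visibility of an agent is defined likewise, using $q$. Enlarging an interval preserves visibility.

A *scale* is a power of two $j$ with $1\le j\le64K$. A *window* of scale $j$ is an interval $[l,l+2j]$ that meets $[K]$, where $l$ is a multiple of $j$. Suppose that some item and some agent are visible from a window $I$ of scale $j$. Let $d(I,\Delta)$ be the largest power of two that exceeds neither the number of visible items nor the number of visible agents. We say that $(I,\Delta)$ *selects* a pair $e$, at level $\min\{1,j/d(I,\Delta)\}$, if both ends of $e$ are visible and $U_e\le M/j$.

The *exploration level* $g_e(p)\in[0,1]$ is the largest level at which $e$ is selected, or $0$ if it is never selected. It depends on $p$ and $U$, and not on the unknown rankings.

PGM keeps a weight $W_t(e,b)$ for each pair $e$ and each guess $b\in\{\varepsilon,2\varepsilon,\dots,1\}$ of its value. A guess is active when it exceeds the price. Define
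$$\lambda_{e,b}(p)=g_e(p)\,\mathbf 1\{b>p_e\},\qquad D_e(p)=\sum_bW_t(e,b)\lambda_{e,b}(p),\qquad z_v(p)=\sum_{e\ni v}D_e(p)-1 .$$
Here $D_e$ is the demand for pair $e$, and $z_v$ is the excess demand at vertex $v$.

Step 1 below is a dual subgradient method for an optimistic matching program, in which $e$ is offered at value $b$ with capacity $g_eW_t(e,b)$. The capacities themselves depend on the prices, so we average over the iterates.

**Algorithm 1: Price-Guided Matching**

**Initialize:** draw $U$, and set $W_1(e,b)=\varepsilon^4$ for all $e,b$.

**For** $t=1,\dots,T$:

1. Let $Z=1+\sum_{e,b}W_t(e,b)$, $\kappa=\varepsilon/(LZ^2)$ and $S=\lceil2/(\kappa\varepsilon)\rceil$. Starting from $p^1=0$, compute $p^{s+1}=(p^s+\kappa z(p^s))_+$ for $s\in[S]$. Write $\mathrm{avg}_t$ for the average over $p\in\{p^1,\dots,p^S\}$, and let $\bar D_e=\mathrm{avg}_t\,D_e(p)$.
2. Set $x=\bar D/(1+\varepsilon)$. Increase entries of $x$ until every agent has total $1$, keeping every item's total at most $1$.
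3. Draw $A_t$ from $x$ by dependent rounding, and observe the rewards.
4. For each $e=(i,k)$, set $\hat\mu_e=1-(1-X_t(k))/x_e$ if $e\in A_t$, and $\hat\mu_e=1$ otherwise. Update
$$G_t(e,b)=\mathrm{avg}_t\big[\lambda_{e,b}(p)(\hat\mu_e-p_e)\big],\qquad W_{t+1}(e,b)=W_t(e,b)\exp(\eta G_t(e,b)).$$

## 5 Theoretical Analysis

In this section, we bound the regret of Algorithm 1. We use two known facts about bipartite matchings.

**Lemma 1** (Dependent rounding [Gandhi et al., 2006]). *Let $x\ge0$ have total $1$ at every agent and at most $1$ at every item. One can draw in polynomial time a matching that covers all agents and contains each pair $e$ with probability $x_e$.*

**Lemma 2** (Egerváry's theorem; see [Schrijver, 2003, Chapter 17]). *In a bipartite graph with weights $w_{ik}\ge0$, the maximum weight of a matching equals the minimum of $\sum_i\alpha_i+\sum_k\beta_k$ over $\alpha,\beta\ge0$ with $\alpha_i+\beta_k\ge w_{ik}$ for all $i,k$.*

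The next lemma shows that the prices clear the market on average. Since $L\ge K$, its first inequality also shows that Step 2 is possible.

**Lemma 3.** *In every round, $\sum_{e\ni v}\bar D_e\le1+\varepsilon$ for every vertex $v$, and*
$$\mathrm{avg}_t\sum_eD_e(p)\,p_e\ge\mathrm{avg}_t\|p\|_1-\varepsilon .$$

*Proof.* We have $|z_v|\le Z$. A vertex with price at least $1$ has no demand, so all prices stay at most $1+\kappa Z\le2$. Since $p^{s+1}\ge p^s+\kappa z(p^s)$, we get $\mathrm{avg}_t\,z_v(p)\le2/(\kappa S)\le\varepsilon$. Moreover,
$$\|p^{s+1}\|_2^2\le\|p^s\|_2^2+2\kappa\langle p^s,z(p^s)\rangle+2\kappa^2LZ^2 .$$
Summing over $s$ gives $\mathrm{avg}_t\langle p,z(p)\rangle\ge-\kappa LZ^2=-\varepsilon$. Finally, $\langle p,z(p)\rangle=\sum_eD_e(p)p_e-\|p\|_1$. ∎

We next show that the learner earns the sum of the prices, and that an explored pair cannot stay underpriced for long.

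**Lemma 4.** *Condition on $U$. Suppose that $\sum_eg_e(p)\le\Gamma$ for all $p$, and that every $\theta_m$ is a multiple of $\varepsilon$. Then*
$$\mathbb E\sum_{t}\Big(\mathrm{avg}_t\|p\|_1-\sum_kX_t(k)\Big)\le4\eta\Gamma T+2, \tag{3}$$
$$\mathbb E\sum_t\mathrm{avg}_t\big[g_e(p)(\theta_e-p_e)_+\big]\le 4\Lambda/\eta\quad\text{for all }e\in[K]^2. \tag{4}$$

*Proof.* Fix $t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$. Let $\bar\lambda_{e,b}=\mathrm{avg}_t\lambda_{e,b}(p)$. If $x_e=0$, then $\bar\lambda_{e,b}=G_t(e,b)=0$ for all $b$, so such pairs can be ignored. Otherwise, let $\mu_e=\mathbb E_t[X_t(k)\mid e\in A_t]$. By Lemma 1, $\mathbb E_t\hat\mu_e=\mu_e$.

An active guess has $p_e\in[0,1]$. Hence $G_t(e,b)\le\bar\lambda_{e,b}\le1$ and
$$\mathbb E_tG_t(e,b)^2\le\bar\lambda_{e,b}^2(1+1/x_e)\le2\bar\lambda_{e,b}^2/x_e .$$
Since $\sum_bW_t(e,b)\bar\lambda_{e,b}=\bar D_e\le2x_e$ and $\bar\lambda_{e,b}\le\mathrm{avg}_t\,g_e(p)$, it follows that
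$$\sum_{e,b}W_t(e,b)\,\mathbb E_tG_t(e,b)^2\le4\Gamma .$$
By Lemma 3 and $\bar D\le(1+\varepsilon)x$,
$$\sum_{e,b}W_t(e,b)\,\mathbb E_tG_t(e,b)=\sum_e\bar D_e\mu_e-\mathrm{avg}_t\sum_eD_e(p)p_e\le\mathbb E_t\sum_kX_t(k)-\mathrm{avg}_t\|p\|_1+(K+1)\varepsilon .$$
Let $\Phi_t=\sum_{e,b}W_t(e,b)$. Apply $\exp(u)\le1+u+u^2$, valid for $u\le1$, to the update and sum over $t$. As $\Phi_{T+1}\ge0$, the left side of (3) is at most
$$\Phi_1/\eta+(K+1)\varepsilon T+4\eta\Gamma T .$$
This proves (3), because $\Phi_1=KL\varepsilon^3\le\varepsilon\le\eta$ and $(K+1)\varepsilon T\le1$.

For (4), we may assume $\theta_e>0$ and take $b=\theta_e$. Assumption 1 gives $\mu_e\ge\theta_e$, so
$$\mathbb E_tG_t(e,b)\ge\mathrm{avg}_t[g_e(p)(\theta_e-p_e)_+].$$
In one round, any weight grows by at most $2\eta W_t(e,b)\bar\lambda_{e,b}\le4$. All weights therefore stay at most $5T$, and
$$\eta\sum_tG_t(e,b)=\ln\big(W_{T+1}(e,b)/\varepsilon^4\big)\le4\Lambda .$$
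Taking expectations proves (4). ∎

The main step of the analysis is the following lemma. Note that its multipliers $\tau_e$ do not depend on the prices.

**Lemma 5.** *With probability at least $1-2\varepsilon$ over $U$, there are numbers $\tau_e\ge0$, $e\in[K]^2$, with $\sum_e\tau_e=O(K\Lambda^{19})$, such that every price vector $p$ satisfies*
$$\sum_eg_e(p)=O(L\Lambda^{10}), \tag{5}$$
$$\sum_{m=1}^K\theta_m\le\|p\|_1+8K\varepsilon+\sum_{e\in[K]^2}\tau_e\,g_e(p)\,(\theta_e-p_e)_+ . \tag{6}$$

*Proof.* The proof is given in Appendix A. ∎

Lemmas 4 and 5 yield the regret bound.

**Theorem 1.** *PGM runs in time polynomial in $L$ and $T$. Under Assumption 1, its regret is*
$$\mathrm{Reg}(T)=O\big(\sqrt{KLT}\,\log^{15}(2LT)\big).$$

*Proof.* The running time is polynomial because $1/\varepsilon\le16LT$ and all weights are at most $5T$.

If $\eta=1$, then $T\le\Lambda^{10}$, and the bound follows from $\mathrm{Reg}(T)\le KT$. Assume $\eta<1$. Rounding each $\theta_m$ down to a multiple of $\varepsilon$ preserves Assumption 1 and changes the regret by at most $KT\varepsilon\le1$. The failure event of Lemma 5 contributes at most $2\varepsilon KT\le1$.

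On the remaining event, average (6) over the prices of each round and sum over rounds. Applying (3), (4) and (5) gives
$$\mathrm{Reg}(T)=O\Big(1+\eta LT\Lambda^{10}+\frac{K\Lambda^{20}}{\eta}\Big)=O\big(\Lambda^{15}\sqrt{KLT}\big).\qquad∎$$

The matching lower bound follows from a known result by padding.

**Theorem 2.** *Let $L\ge8$, $K\le L$ and $T\ge L$. For every algorithm there is an instance with rank-one means on which $\mathrm{Reg}(T)\ge\sqrt{KLT}/128$.*

*Proof.* Lattimore et al. [2018, Theorem 2] prove the following. Suppose there are $K'$ slots and $L'=NK'$ items, where $N\ge8$ is an integer and $T\ge\max(K',N)$. Then every algorithm has regret at least $\sqrt{K'L'T}/(16\sqrt2)$ on some instance in which the mean reward depends only on the item.

Take $K'=\max(1,\lfloor K/8\rfloor)\ge K/16$ and $N=\lfloor L/K'\rfloor\ge8$, so that $L'\ge L/2$. Add $K-K'$ agents and $L-L'$ items whose rewards are always zero. The resulting means have rank one. An algorithm for the padded instance can be simulated on the original one with no larger regret: replace each added item by an unused original item, and report a reward of zero for it. ∎

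Thus, for $T\ge L\ge8$, the minimax regret for monotone supermodular rewards with two unknown rankings is $\tilde\Theta(\sqrt{KLT})$. The same holds for rank-one rewards.

## 6 Conclusion

We studied online assortative matching when the rankings of both sides are unkn&#111;wn. We designed the polynomial-time algorithm PGM and proved that its regret is $\tilde O(\sqrt{KLT})$, which determines the minimax rate up to logarithmic factors. At this precision, an arbitrary monotone supermodular reward function is no harder to learn than a rank-one function. The constants and logarithmic factors are large, so the result concerns rates and we make no claim about practical performance. Reducing these factors and treating non-bipartite graphs remain open.

## A Proof of Lemma 5

Let $P=C_1\Lambda^6$, where the integer constant $C_1$ is chosen at the end. Take $C_0=1000C_1$, so that $M=1000P\Lambda$. There are $O(\Lambda)$ scales and $O(\Lambda)$ resolutions. All intervals of ranks are intervals of integers. An interval $[l,u]$ that meets $[K]$ and has $u-l\le j$ lies in a window of scale $j$.

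### A.1 Two properties of $U$

**(U1)** *For every scale $j$ and all nonempty $A\subseteq[L]$ and $B\subseteq[K]$, the number of pairs $e\in A\times B$ with $U_e\le M/j$ lies between $\nu/2-\xi$ and $2\nu+\xi$. Here $\nu=|A||B|\min(1,M/j)$ and $\xi=3\Lambda(|A|+|B|)$.*

The count is binomial with mean $\nu$. Chernoff's method with parameter $\pm1$ shows that each bound fails with probability at most $\exp(-\xi)$. There are at most $(2L)^s$ choices with $|A|+|B|=s$. Summing over $s\ge2$ and over scales, (U1) fails with probability at most $\varepsilon$.

For the second property, let $\mathcal B\subseteq[K]$. Call a vertex *unlucky for $\mathcal B$* if there are a scale $j$ and an interval $R\subseteq[K]$ such that:

- $|R\setminus\mathcal B|\ge j/100$, and
- $U_e>M/j$ for every pair $e$ joining the vertex to an opposite vertex with rank in $R\setminus\mathcal B$.

**(U2)** *For every $\mathcal B\subseteq[K]$, each side has at most $|\mathcal B|/P$ unlucky vertices.*

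If (U2) fails, some side has $n\ge1$ unlucky vertices for a set with $|\mathcal B|<Pn$. There are at most $2^{\Lambda Pn}$ choices for $\mathcal B$, and at most $2^{4\Lambda n}$ choices for the vertices with their intervals and scales. Distinct vertices on one side involve disjoint sets of pairs, so each choice has probability at most $\exp(-Mn/100)=\exp(-10P\Lambda n)$. Summing over $n$ and both sides, (U2) fails with probability at most $\varepsilon$.

We assume (U1) and (U2) from now on. The rest of the proof is deterministic.

### A.2 Proof of (5)

Fix $j$ and $\Delta$. Suppose that $a$ items and $a'$ agents are visible from a window $I$. Since $d(I,\Delta)>\min(a,a')/2$, property (U1) shows that the levels of the pairs selected by $(I,\Delta)$ sum to $O(M(a+a'))$.

If item $i$ is visible from $[l,l+2j]$, the price range $[y_{(l+2j)},y_{(l)}]$ has length at least $\sigma$ and meets $[y_i,y_i+50\Delta]$. For windows with the same parity of $l/j$, these ranges have disjoint interiors. Each item is therefore visible from at most $2(50\Delta/\sigma+2)=O(\Lambda)$ windows of scale $j$, and so is each agent.

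Summing over $I$, $j$ and $\Delta$ gives $\sum_eg_e(p)=O(LM\Lambda^3)=O(L\Lambda^{10})$.

### A.3 The multipliers

We give extra weight to places where $\theta$ falls and is then nearly constant for a long stretch. Fix $\Delta$, a window $I=[l,l+2j]$, and a power of two $d$ with $16Pj<d\le K$. Call $I$ a *$d$-cliff* if $l\le Pj$, or if $l+d\le K$ and
$$\theta_{l-Pj}-\theta_{l+3Pj}\ge\sigma,\qquad \theta_{l+3Pj}-\theta_{l+d/2}\le101\Delta. \tag{7}$$

For fixed $(j,d,\Delta)$, there are $O(P\Lambda K/d)$ cliffs. Indeed, only $O(P)$ windows have $l\le Pj$. Among the other cliffs, consider those whose left ends lie in a given interval of length $d/4$. Take a maximal subfamily $l_1<\dots<l_n$ with spacing at least $4Pj$.

The intervals $[l_s-Pj,l_s+3Pj]$ for $s\ge2$ have disjoint interiors and lie in $[l_1+3Pj,l_1+d/2]$. By (7), $(n-1)\sigma\le101\Delta$, so $n=O(\Lambda)$. By maximality, the given interval contains $O(P\Lambda)$ left ends of cliffs, which proves the count.

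For an absolute constant $C_2$ chosen later, define
$$\omega(I,\Delta)=16P+\sum_{d:\ I\text{ is a }d\text{-cliff}}\frac dj,\qquad \tau_e=C_2\Lambda^2\sum_{I,\Delta}\omega(I,\Delta)\,\mathbf 1\{e\in I\times I,\ U_e\le M/j\},$$
where $j$ is the scale of $I$. These numbers do not depend on $p$.

By (U1), a window of scale $j$ contributes to $O(Mj)$ pairs in $[K]^2$. For fixed $j$ and $\Delta$, the cliff count gives $\sum_I\omega(I,\Delta)=O(P\Lambda^2K/j)$. Hence
$$\sum_e\tau_e=O(KMP\Lambda^6)=O(K\Lambda^{19}).$$

### A.4 A bound using all pairs

Fix $p$. For $(i,k)\in[K]^2$, define the *surplus* $\phi(i,k)=\theta_{\max(i,k)}-y_i-q_k$. Let $V$ be the maximum total surplus of a matching in $[K]^2$, which may be empty. For $r\in[K]$, define
$$\mathrm{err}_r=|y_r-y_{(r)}|+|q_r-q_{(r)}|+|\theta_r-y_{(r)}-q_{(r)}|,\qquad \mathcal E=\sum_{r=1}^K\mathrm{err}_r .$$
Write $\mathrm{gap}=\sum_m\theta_m-\|p\|_1$. We claim that
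$$\mathrm{gap}\le2V-\mathcal E/3. \tag{8}$$

By Lemma 2, we can raise the prices by a total of $V$ to obtain $(\tilde y,\tilde q)$ with $\tilde y_i+\tilde q_k\ge\theta_{\max(i,k)}$ on $[K]^2$. For $m\le K$, let $f_m=\min_{i\le m}\tilde y_i$ and $h_m=\min_{k\le m}\tilde q_k$. Let $f_m=0$ for $K<m\le L$. Then $f$ and $h$ are nonincreasing, $f\le\tilde y$, $h\le\tilde q$, and $f_m+h_m\ge\theta_m$ for $m\le K$. Consequently,
$$\|\tilde y-f\|_1+\|\tilde q-h\|_1+\sum_{m\le K}|f_m+h_m-\theta_m|=V-\mathrm{gap}.$$
Replacing $(\tilde y,\tilde q)$ by $(y,q)$ increases the left side by at most $V$.

Sorting is a contraction in $\ell_1$. The sorted version of $y$ is thus within $\|y-f\|_1$ of $f$, and similarly for $q$ and $h$. The triangle inequality now gives $\mathcal E\le3(2V-\mathrm{gap})$, which is (8).

### A.5 Proof of (6)

If $V\le\mathcal E/6$ or $V\le4K\varepsilon$, then (8) implies (6). Assume that neither holds. It suffices to show that
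$$\sum_e\tau_e\,g_e(p)\,\phi(e)_+\ge2V. \tag{9}$$
The implied constants in this subsection do not depend on $C_1$ or $C_2$.

**Step 1: a uniform part of the matching.** Take a matching of total surplus $V$. Delete its pairs with $\phi(i,k)<\varepsilon$, and those with $\phi(i,k)<(\mathrm{err}_i+\mathrm{err}_k)/24$. This removes at most $K\varepsilon+\mathcal E/12<3V/4$ of the surplus.

For each remaining pair, let $\Delta$ be the resolution with $\Delta\le\phi(i,k)<2\Delta$, and let $m=\max(i,k)$. Let $\rho\ge1$ be the smallest power of two such that $\rho\ge4|i-k|$ and both ends are visible from $[m-\rho,m+\rho]$. Every vertex is visible once $\rho\ge K$, so $\rho<8K$.

There are $O(\Lambda^2)$ values of $(\Delta,\rho)$. We can therefore fix a set $\mathcal N$ of $n$ remaining pairs with common $\Delta$ and $\rho$ such that
$$V=O(\Lambda^2n\Delta),\qquad \mathrm{err}_i+\mathrm{err}_k\le48\Delta\quad\text{for all }(i,k)\in\mathcal N. \tag{10}$$
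From now on, visibility refers to this $\Delta$.

Call a rank $r\in[K]$ *good* if $\mathrm{err}_r<\sigma/2$, and *bad* otherwise. The set $\mathcal B$ of bad ranks satisfies
$$|\mathcal B|\le2\mathcal E/\sigma\le12V/\sigma=O(\Lambda^3n). \tag{11}$$

A *test* in a window $I$ is a pair in $(I\cap[K])^2$ that is selected by $(I,\Delta)$ and has surplus at least $\Delta/4$. We will find $n/8$ distinct tests with $\tau_eg_e(p)\ge C_2\Lambda^2$.

If $\rho\le8$, assign each pair of $\mathcal N$ to a window of scale $4\rho$ containing $[m-\rho,m+\rho]$. Since $4\rho\le M$, the pair is itself a test in that window, and we go to Step 5. In Steps 2–4, assume $\rho\ge16$.

**Step 2: local structure.** Every pair $(i,k)\in\mathcal N$ has the following two properties.

- **(A)** One of its ends has a price within $49\Delta$ of the $r$-th largest price on its side, for some multiple $r$ of $\rho/8$ in $[m-\rho,m+\rho]\cap[K]$.
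- **(B)** There are an end, called the *pivot*, and an interval $R\subseteq[m-\rho,m+\rho]\cap[K]$ of at least $\rho/16$ ranks with the following property. For every good $r\in R$, the pivot and the opposite vertex of rank $r$ have surplus at least $\Delta/2-2\sigma$.

To prove them, note that every good $r$ satisfies
$$\phi(i,r)\ge y_{(r)}-y_i-\sigma\ \text{ if }r\ge i,\qquad \phi(r,k)\ge\theta_m-q_k-y_{(r)}-\sigma\ \text{ if }r\le m. \tag{12}$$
Also, for every real $c$,
$$c-y_i\ge\Delta/2\qquad\text{or}\qquad\theta_m-q_k-c\ge\Delta/2. \tag{13}$$

*Case 1: $\rho<8|i-k|$.* By symmetry between the sides, assume $i<k$. Since $\phi(i,k)>0$, we have $y_i<\theta_k-q_k\le y_{(k)}+48\Delta$. By (10), also $y_i\ge y_{(i)}-48\Delta$. Hence $|y_i-y_{(r)}|\le48\Delta$ for all $r\in[i,k]$, which gives (A).

For (B), let $u=\lfloor(i+k)/2\rfloor$ and apply (13) with $c=y_{(u)}$. In the first alternative, take item $i$ as the pivot and $R=[i,u]$. In the second, take agent $k$ and $R=[u,k]$. Then (12) gives (B).

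If Case 1 does not apply, minimality of $\rho$ implies that one end is not visible from $[m-\rho/2,m+\rho/2]$. By symmetry, let it be item $i$. By (10), the lower bound on $y_i$ in (2) holds. One of the other two conditions must therefore fail.

*Case 2: $y_{(m-\rho/2)}-y_{(m+\rho/2)}<\sigma$.* The interval $[m-\rho/2,m+\rho/2]$ then lies in $[K]$. Throughout it, $|y_i-y_{(r)}|\le48\Delta+\sigma$, which gives (A).

Apply (13) with $c=y_{(m)}$. In the first alternative, take item $i$ and $R=[m,m+\rho/2]$. In the second, take agent $k$ and $R=[m-\rho/2,m]$. Again (12) gives (B).

*Case 3: $y_i\ge y_{(m-\rho/2)}$.* Then $m-\rho/2\ge1$. For $r\in[m-\rho/2,i]$, we have $y_i-48\Delta\le y_{(r)}\le y_i$. As $i\ge m-\rho/8$, this gives (A).

Take agent $k$ as the pivot and $R=[m-\rho/2,m]$. By (12), $\phi(r,k)\ge\Delta-\sigma$ for good $r\in R$, which gives (B).

**Step 3: pairs near many bad ranks.** Partition the integers into blocks $(s\rho,(s+1)\rho]$. Place each pair of $\mathcal N$ in the block that contains its $m$. The enlarged block $J=[(s-1)\rho,(s+2)\rho]$ contains $[m-\rho,m+\rho]$.

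Call a block *irregular* if $J$ lies in some interval in which at least a fraction $10^{-3}$ of the integers are bad ranks. The union of all such intervals has at most $2000|\mathcal B|$ elements, because a minimal subcover covers each point at most twice. There are thus at most $2000|\mathcal B|/\rho$ irregular blocks.

Within an irregular block, group the pairs by the side and the rank $r$ in (A). Subdivide further, so that the prices on that side differ by at most $\Delta/2$ within a group. This gives $O(1)$ groups per block. Discard all groups with fewer than $\rho/P$ pairs, which discards $O(|\mathcal B|/P)$ pairs in total.

Consider a remaining group $(i_1,k_1),\dots,(i_{n'},k_{n'})$. By symmetry, suppose its side is the items, and order it so that $i_1<\dots<i_{n'}$. For $a\le b$, monotonicity of $\theta$ gives
$$\phi(i_a,k_b)\ge\phi(i_b,k_b)-\Delta/2\ge\Delta/2 .$$
Assign the group to a window of scale $4\rho$ containing $J$. All its vertices are visible from this window.

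Let $w=\lceil n'/2\rceil$, and consider the first $w$ items and the last $w$ agents of the group. If $M\ge4\rho$, all pairs between them are tests. Otherwise, (U1) and $w\ge\rho/(2P)$ show that the number of tests between them is at least
$$\frac{Mw^2}{8\rho}-6\Lambda w\ge w .$$
So the group yields at least $n'/2$ tests. Different groups yield different tests, since $\mathcal N$ is a matching.

**Step 4: the other pairs.** Take a pair whose block is not irregular, with its pivot and interval $R$ from (B). By symmetry, suppose that the pivot is agent $k$. We extend $R$ to the left until its good items are visible.

Fewer than $\rho/250$ ranks of $J$ are bad. If $r_0$ is the first good rank of $R$, then $[r_0,\max R]$ therefore has at least $\rho/20$ ranks. Put $l_s=r_0-(2^s-1)\rho$, and take the smallest $s\ge0$ with
$$y_{(l_{s+1})}-y_{(l_s)}\ge\sigma .$$
Because $y_{(r)}=+\infty$ for $r<1$, this $s$ exists and $l_s\ge1$. In particular, $s\le\log_2K\le\Lambda-3$.

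Let $R^+=[l_s,\max R]$ and $j=2^{s+2}\rho\le4(K+\rho)\le36K$. The smallest interval containing $J$ and $l_{s+1}$ has length at most $j$. Assign the pair to a window $I$ of scale $j$ containing that interval. We have three facts.

- *$R^+$ has at least $j/100$ good ranks.* It has at least $j/80$ ranks. At most $j/500$ of them are bad, because the block is not irregular.
- *The pivot and every good item of $R^+$ are visible from $I$.* For the pivot, this follows from $I\supseteq J$. The sorted item prices fall by at least $\sigma$ across $I$, and a good $r\in R^+$ satisfies $y_{(r)}-\sigma<y_r<y_{(l_s)}+\sigma\le y_{(l_{s+1})}$.
- *Every good $r\in R^+$ has $\phi(r,k)\ge\Delta/4$.* For $r\ge r_0$, this follows from (B). For $r<r_0$, minimality of $s$ gives $y_r\le y_{r_0}+(s+1)\sigma$. Hence $\phi(r,k)\ge\Delta/2-(s+3)\sigma\ge\Delta/4$.

Discard the pairs whose pivot is unlucky for $\mathcal B$. By (U2), there are at most $2|\mathcal B|/P$ of them. Every other pair yields a test, in its assigned window, that contains its pivot. A test arises in this way from at most two pairs.

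**Step 5: windows with low exploration level.** Each pair that has not been discarded is now assigned to a window containing both of its ranks. Consider such a window $I=[l,l+2j]$, and let $d=d(I,\Delta)$. If $d\le16Pj$, or if $I$ is a $d$-cliff, then every test $e$ in $I$ satisfies
$$\tau_e\,g_e(p)\ge C_2\Lambda^2\,\omega(I,\Delta)\min(1,j/d)\ge C_2\Lambda^2. \tag{14}$$
Call $I$ *exceptional* otherwise. We show that few pairs are assigned to exceptional windows.

An exceptional window has $d>16Pj$ and $l>Pj$. By (2), visible vertices come after position $l$ in the sorted price lists. Each side has at least $d$ of them, so $l+d\le K$ and
$$y_{(l+2j)}-y_{(l+d)}\le50\Delta,\qquad q_{(l+2j)}-q_{(l+d)}\le50\Delta. \tag{15}$$
Thus $y_{(r)}+q_{(r)}$ falls by at least $2\sigma$ across $I$, and by at most $100\Delta$ between $l+2j$ and $l+d$. Consider the intervals
$$[l-Pj,\ l),\qquad(l+2j,\ l+2j+Pj],\qquad(l+d-Pj,\ l+d].$$
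If each contained a good rank, monotonicity would give
$$\begin{aligned}\theta_{l-Pj}&>y_{(l)}+q_{(l)}-\sigma/2,\\ \theta_{l+3Pj}&<y_{(l+2j)}+q_{(l+2j)}+\sigma/2,\\ \theta_{l+d/2}&>y_{(l+d)}+q_{(l+d)}-\sigma/2.\end{aligned}$$
These inequalities imply (7), so $I$ would be a $d$-cliff. Hence at least $Pj$ bad ranks lie within distance $d$ of $l$.

Fix $(j,d)$, and partition the integers into segments of length $d/2$. By the preceding paragraph, only $O(|\mathcal B|/(Pj))$ segments contain the left end of an exceptional window with these parameters.

In such a segment, let $l_1$ be the smallest of these left ends. All but two of the segment's exceptional windows lie in $[l_1+2j,l_1+d]$. The sorted item prices fall by at least $\sigma$ across each of them, and by at most $50\Delta$ across that whole interval, by (15). Windows of one scale overlap at most twofold in their interiors, so the segment has $O(\Lambda)$ exceptional windows.

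At most $3j$ pairs of $\mathcal N$ are assigned to any window of scale $j$. Summing over $(j,d)$, the exceptional windows receive $O(\Lambda^3|\mathcal B|/P)$ pairs. Discard these pairs as well.

**Step 6: conclusion.** By (11), the total number of discarded pairs is
$$O(\Lambda^3|\mathcal B|/P)=O(n/C_1).$$
This is at most $n/2$ when $C_1$ is large enough.

If $\rho\le8$, the remaining pairs are themselves tests. Otherwise, at least $n/4$ of them were treated in the same one of Steps 3 and 4. In every case we obtain at least $n/8$ distinct tests satisfying (14). Therefore,
$$\sum_e\tau_e\,g_e(p)\,\phi(e)_+\ge C_2\Lambda^2\cdot\frac n8\cdot\frac\Delta4 .$$
By (10), the right side is at least $2V$ when $C_2$ is large enough. This proves (9), and hence Lemma 5. ∎
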